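\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}

\title{Data Source Selection for Bayesian Learning with Average Error:\\ A Sharp Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye, Mitra and Sundaram asked for a cheapest set of data sources that keeps the steady-state error of a Bayesian learner small at each of $m$ possible states. We ask what happens when the error is instead averaged under the learner's prior. Suppose that an algorithm may incur average error $\alpha R$, where $\alpha>1$ is fixed, and that its cost is compared with the cheapest selection of average error at most $R$. We show that the best ratio attainable in polynomial time is, to leading order,
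\[
\max\Big\{\frac{\alpha}{\alpha-1}\ln\ln m,\ \ln\frac{\ln m}{R}\Big\},
\]
for every $R$ between $1/m$ and any constant below $1/\alpha$. First, we prove that it is NP-hard to improve the leading constant, even with a uniform prior, unit costs and binary signals. We then give a deterministic algorithm that attains it for arbitrary priors and costs, although the reduction in error is not submodular. For constant $R$, the threshold is doubly logarithmic in the number of states.
\end{abstract}

\section{Introduction}
A learner who pays for data has to decide which data streams are worth their price. Ye, Mitra and Sundaram \cite{YMS} formalized this as the Bayesian Learning Data Source Selection (BLDS) problem. A designer buys a set of sources, the learner applies Bayes' rule to their streams, and the error is the total variation distance between the limiting belief and the truth. BLDS prescribes a separate error bound for every possible true state. Each bound is a covering constraint, which leads to greedy algorithms with logarithmic guarantees.

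In that formulation the prior drives the update, but it is not used to weigh the errors at different states. In this paper, we bound the expected error when the true state is drawn from the prior. The selection may then concentrate its error on a few states, and an algorithm is not told which states an optimal selection gives up. The covering structure is lost, and meeting the bound exactly is very hard. We show that any fixed relative slack in the bound changes the picture, and we determine the best possible exchange between slack and cost.

\subsection{Related Work}
The guarantees in \cite{YMS} come from Wolsey's analysis of submodular set covering \cite{Wolsey}. When no error is allowed, the problem is the minimum test set problem. For that problem, Berman, DasGupta and Kao \cite{BDK} obtained the ratio $1+\ln m$ with an entropy-like greedy rule, and proved a matching lower bound. The standard analysis of the entropy greedy rule also gives average error $R$ at about $\ln((\ln m)/R)$ times the cost of a selection with \emph{zero} error. Our benchmark is itself allowed to err, and can be arbitrarily cheaper. Against it, the same rule can lose a factor $\Omega(\ln m)$ at constant $R$ (Section~\ref{sec:interpret}).

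Under a uniform prior, our problem asks for few columns of a table that leave many distinct rows. Bazgan, Foucaud and Sikora \cite{BFS} studied the exact and fixed-budget versions under the name Partial VC Dimension. Motwani and Xu \cite{MX} studied such column sets as quasi-identifiers, through set cover on pairs of rows (see also \cite{HLTV}). Palamidessi and Romanelli \cite{PR} showed that feature selection under a bound on the Bayes error is NP-hard, and proposed a locally optimal greedy rule. We know of no earlier doubly logarithmic guarantee against a benchmark that errs, and of no earlier matching lower bound.

Our reduction follows the scheme for set cover developed in \cite{Feige,Mosh,DS}. It uses the anti-universal families of \cite{NSS}, and dummy coordinates in the spirit of \cite{FK}. Our algorithm combines quantile rounding \cite{LV}, the round-or-cut use of the ellipsoid method \cite{CFLP}, threshold greedy selection \cite{BV,YMS}, and time-varying weights as in oblivious rounding \cite{Young}.

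\subsection{Contributions}
For $\alpha>1$, put
\begin{equation}\label{eq:T}
\beta\triangleq\frac{\alpha}{\alpha-1},\qquad T\triangleq\max\Big\{\beta\ln\ln m,\ \ln\frac{\ln m}{R}\Big\}.
\end{equation}
First, we prove that it is NP-hard to reach average error $\alpha R$ at $(1-\epsilon)T$ times the optimal cost for error $R$ (Theorem~\ref{thm:hard}). Next, we establish a state-by-state substitute for the submodularity of entropy (Lemma~\ref{lem:kraft}). We use it to reach error $\alpha R$ at $(1+\epsilon)T+O(1)$ times the optimal cost, for every prior (Theorem~\ref{thm:alg}). Finally, we discuss the regimes of \eqref{eq:T} and show that the usual greedy rules do not attain it.

\subsection{Notation and Terminology}
We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $\ln^+x=\ln\max\{x,1\}$. For a distribution $\mu$ and a set $A$, let $\mu(A)=\sum_{\theta\in A}\mu(\theta)$. For a set function $f$, let $\Delta_if(\I)=f(\I)-f(\I\cup\{i\})$. Inputs and fixed parameters are rational, and $m\ge3$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on fixed parameters such as $\alpha$ and $\epsilon$, but not on the instance.

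\section{The Average-Error Data Source Selection Problem}
We use the model of \cite{YMS}. There is a set $\Theta$ of $m$ states with a positive prior $\mu$. Source $i\in[n]$ has cost $h_i>0$ and likelihood $\ell_i(\cdot|\theta)$. A selection $\I\subseteq[n]$ costs $h(\I)=\sum_{i\in\I}h_i$.

\begin{assumption}\label{as:model}
Signal spaces are finite and likelihoods are positive. Given the state, signals are independent across sources and i.i.d.\ over time.
\end{assumption}

Let $F_\theta(i)=\{\theta':\ell_i(\cdot|\theta')=\ell_i(\cdot|\theta)\}$ and $F_\theta(\I)=\bigcap_{i\in\I}F_\theta(i)$, with $F_\theta(\emptyset)=\Theta$. The sets $F_\theta(\I)$ partition $\Theta$ into the \emph{classes} of $\I$. If $\theta$ is true, the belief converges almost surely to $\mu$ conditioned on $F_\theta(\I)$ \cite[Lemma~1]{YMS}. The steady-state error at $\theta$ and its average are therefore
\[
e_\theta(\I)=1-\frac{\mu(\theta)}{\mu(F_\theta(\I))},\qquad \bar e(\I)\triangleq\sum_{\theta\in\Theta}\mu(\theta)e_\theta(\I).
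\]
Both are nonincreasing in $\I$. Under a uniform prior, $1-\bar e(\I)$ is the number of classes divided by $m$.

\begin{problem}\label{prob:avg}
(Average BLDS) Given the states, prior, sources and costs, and a bound $R\ge\bar e([n])$, minimize $h(\I)$ subject to $\bar e(\I)\le R$.
\end{problem}

Throughout, $\I^*$ denotes an optimal solution. We look for selections with $\bar e(\I)\le\alpha R$ and compare their cost with $h(\I^*)$.

\begin{remark}
Some slack is necessary. For $\alpha=1$, the Exponential Time Hypothesis rules out every polylogarithmic ratio. The short proof is in the Appendix.
\end{remark}

Our lower bound is a reduction from the following problem.

\begin{problem}
(Label Cover) An instance consists of a bipartite multigraph $(U,W,E)$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to the label of $w$. The value of the instance is the largest fraction of edges that a labeling satisfies.
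\end{problem}

\begin{lemma}[{\cite[Corollary~1.4]{DS}}]\label{lem:LC}
For instances of size $L$, with $|E|,|\Sigma|\le L$, it is NP-hard to distinguish value $1$ from value at most $(\ln L)^{-3}$.
\end{lemma}

By duplicating all edges, we may assume that $|E|\ge L/2$. Say that a function \emph{avoids} a partial function if the two differ wherever the latter is defined. The next lemma is the construction of \cite{NSS}, and we include its proof for completeness.

\begin{lemma}\label{lem:avoid}
Fix $D\ge2$. Given $q$ and $K=q^{O(1)}$, one can construct in time $e^{O(q)}$ a family of at most $\exp((1+o(1))q/(D-1))$ functions $[K]\to[D]$ such that every partial function defined on at most $q$ points is avoided by a member of the family.
\end{lemma}
\begin{proof}
Let $b=\lceil\sqrt q\rceil$. There are at most $(KD+1)^b$ partial functions on at most $b$ points. A random function avoids each of them with probability at least $(1-1/D)^b\ge e^{-b/(D-1)}$. Greedy covering, with each step carried out by conditional expectations, therefore handles all of them with at most $1+e^{b/(D-1)}b\ln(KD+1)$ functions. Now cut $[K]$ into $b$ intervals in all possible ways, and use any one of these functions on each interval. The resulting family has size at most $\exp(b^2/(D-1)+O(b\ln q))$. It suffices, because for any $q$ points some cut puts at most $b$ of them in each interval.
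\end{proof}

\begin{theorem}\label{thm:hard}
Fix $\alpha>1$, $\epsilon\in(0,1)$ and $R_0<1/\alpha$. Let $R=R(m)\in[1/m,R_0]$ be computable in time polynomial in $m$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for all instances of Problem~\ref{prob:avg} with this $R$ and large $m$, a set $\I$ with
\[
\bar e(\I)\le\alpha R\quad\text{and}\quad h(\I)\le(1-\epsilon)T\,h(\I^*).
\]
This holds even for a uniform prior, unit costs and binary signals.
\end{theorem}

\begin{proof}
The states will form blocks, each a binary cube of dimension about $\ln L$. A block is learned only if all its coordinates are revealed, which accounts for the term $\ln\ln m$. Only a fraction $\lambda$ of the labels will be useful in a given block, which accounts for the factor $\beta$.

\emph{Parameters.} Let $\eta>0$ be a small constant, and fix $D$ with $D/(D-1)\le1+\eta$. Two large constants, first $k\ge2$ and then $C$, are chosen below. Given an instance from Lemma~\ref{lem:LC}, set $m=L^C$ and $R=R(m)$. Asymptotics refer to $L\to\infty$.

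In \emph{Case 1}, the first term of \eqref{eq:T} attains the maximum, so $R\ge(\ln m)^{1-\beta}$. We set
\[
\lambda=1-\frac{1-3\eta}{\alpha},\qquad\kappa=\frac{\alpha R}{1-2\eta},\qquad T_0=\ln\ln m.
\]
In \emph{Case 2}, the second term is larger, so $R=o(1)$. We set $\lambda=\kappa=1$ and $T_0=\ln((\ln m)/R)$. In both cases, let
\[
t=\frac{T_0}{(1+\eta)^5\lambda},\qquad M=\lceil(1+\eta)Dt\rceil,\qquad q=\lceil(1+\eta)\lambda M\rceil,\qquad N=\lceil\ln L\rceil.
\]
For small $\eta$ we have $\kappa\le1$ and $t\ge(1-\epsilon/2)T$. Also $M\to\infty$ and $M=O(\ln L)$. Lemma~\ref{lem:avoid} gives functions $g_s:[M^3]\to[D]$, indexed by $s\in\mathbb Z_G$, where
\begin{equation}\label{eq:G}
G\le e^{T_0/(1+\eta)}.
\end{equation}

\emph{Probes and seeds.} Let $V=E^k$. A \emph{probe} at $w\in W$ is a random triple $(e,j,v)$. Here $e=(u,w)$ is a uniform edge at $w$, and $j$ is uniform in $[k]$. The entry $v_j$ is a uniform edge at $u$, and the other entries of $v\in V$ are independent and uniform in $E$. We call $v$ the \emph{site} of the probe, and $\pi_e(\sigma_j)$, when defined, the \emph{image} of $\sigma\in\Sigma^k$ under it. Below, $w$ is always the endpoint of a uniform edge, so that $v$ is uniform in $V$.

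Embed $\Sigma$ in $\mathbb Z_P$ for a prime $P\in[L,2L]$. A \emph{query} at $w$ consists of $D$ independent probes at $w$ and an independent hash $\psi:\Sigma\to[M^3]$. The hash is a uniform affine map of $\mathbb Z_P$ reduced modulo $M^3$. Two distinct labels collide under $\psi$ with probability at most $2/M^3$.

There are $L^{O(1)}$ possible queries. Take a prime $Q=L^{O(1)}$ that is at least $L$ times their number. For each $w$, fix a map $x_w$ from $\mathbb Z_Q$ to queries whose output on a uniform input is within total variation distance $1/L$ of a random query at $w$. A \emph{seed} consists of three independent uniform choices:
\begin{itemize}
\item an edge, which determines its endpoint $w\in W$;
\item an affine map $\chi$ of $\mathbb Z_P$, where we call a label $\gamma$ \emph{active} if $\chi(\gamma)\in\{0,\dots,\lfloor\lambda P\rfloor-1\}$;
\item a pair $(a,b)\in\mathbb Z_Q^2$, which determines the queries $x_c=x_w(a+bc)$ for $c\in[N]$.
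\end{itemize}
Given $(w,\chi)$, the queries $x_1,\dots,x_N$ are identically distributed and pairwise independent. Discard a seed if two of its queries share a site. Since $k\ge2$, a probe at $w$ has any given site with probability at most $1/|E|$. Hence only a fraction $O(N^2/L)=o(1)$ of the seeds is discarded.

\emph{States.} For each remaining seed and each shift $s\in\mathbb Z_G$, create a \emph{block} of states indexed by $y\in\{0,1\}^N$. The number of seeds is $L^{O(1)}$, with an exponent independent of $C$. By \eqref{eq:G} and $R\ge1/m$, the blocks contain at most $L^{O(1)}(m\ln m)^{1/(1+\eta)}\le m/L$ states in total once $C$ is large. Take as many copies of the whole collection as fit into $\kappa m$ states. Since $\kappa L\to\infty$, they occupy $(1-o(1))\kappa m$ states. Add padding states to bring the total to $m$.

\emph{Sources.} Each source assigns a bit to every state. Its signal is Bernoulli with parameter $1/3$ or $2/3$ according to that bit, so Assumption~\ref{as:model} holds. Give each copy of a block and each padding state its own number, and let $\lceil\log_2m\rceil$ \emph{address} sources report the binary digits of this number.

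There is also a source $(v,\sigma)$ for every $v\in V$ and $\sigma\in\Sigma^k$. It \emph{covers} coordinate $c$ of a block with shift $s$ if the following holds for some $d\in[D]$: the $d$-th probe of $x_c$ has site $v$, the image $\gamma$ of $\sigma$ under this probe is active, and $g_{s+c}(\psi(\gamma))=d$, where $\psi$ is the hash of $x_c$. By the discarding rule, a source covers at most one coordinate $c$ in each block. Its bit is $y_c$ in such a block, and $0$ on all other states. The construction takes polynomial time.

\emph{Completeness.} Suppose a labeling satisfies every edge. Select the address sources. For each $v\in V$, also select $(v,\sigma)$, where $\sigma_j$ is the label of the endpoint of $v_j$ in $U$. This costs $(1+o(1))|V|$.

Consider a block in which the label $\gamma$ of $w$ is active. Each coordinate $c$ is covered by the selected source at the site of probe number $g_{s+c}(\psi(\gamma))$ of $x_c$. All states in the block thus have error zero, as do the padding states. In Case 2 every label is active, so $\bar e=0$. In Case 1 we get $\bar e\le\kappa(1-\lambda+o(1))\le R$.

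\emph{Soundness.} Suppose the value is at most $(\ln L)^{-3}$, and let $|\I|\le t|V|$. We show that $\bar e(\I)>\alpha R$. Define the \emph{list} of a site by $\Lambda(v)=\{\sigma:(v,\sigma)\in\I\}$. The images of a probe are the images of the members of its site's list. Call a query \emph{light} if
\begin{enumerate}
\item[(i)] the lists of its $D$ probes have total length less than $M$;
\item[(ii)] no two of its probes have a common image;
\item[(iii)] at most $q$ of its images are active; and
\item[(iv)] its hash is injective on its images.
\end{enumerate}

We first estimate the probability of (i). Let $\phi(v)=\min\{1,|\Lambda(v)|/M\}$, so that $\E\phi\le1/((1+\eta)D)$. For uniform $v$, put $\phi_j(e')=\E[\phi\mid v_j=e']-\E\phi$. The functions $\phi_j(v_j)$ are projections of $\phi-\E\phi$ onto mutually orthogonal subspaces, so $\sum_j\E\phi_j^2\le1$. In a probe at $w$, the edge $e'=v_j$ is independent of $j$, and it is uniform when $w$ is random. Therefore
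\[
\E_w\big(\E[\phi\mid w]-\E\phi\big)^2=\E_w\Big(\E\Big[\frac1k\sum_{j}\phi_j(e')\Bigm|w\Big]\Big)^2\le\frac1k.
\]
Choose $k$ so large that, by Chebyshev's inequality, $\E[\phi\mid w]\le1/((1+\eta/2)D)$ with probability at least $1-\eta$ over $w$. If (i) fails, the values of $\phi$ at the $D$ sites sum to at least $1$. By Markov's inequality, (i) holds at each such $w$ with probability at least $\eta/3$.

For (ii), we label the Label Cover instance at random. At $u\in U$, draw $j$ and $v$ as in a probe, pick $\sigma\in\Lambda(v)$ uniformly, and use $\sigma_j$. At $w\in W$, draw a probe and use the image of a uniform member of its list. Use an arbitrary label when these are undefined. For a uniform edge $(u,w)$, the two endpoints have used two independent probes at $w$. If both lists are shorter than $M$ and the probes share an image, the edge is satisfied with probability at least $M^{-2}$. Hence the probability that (i) holds and (ii) fails is at most $D^2M^2(\ln L)^{-3}=o(1)$.

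Given probes that satisfy (i), the number of active images has mean at most $\lambda M$ and variance at most $M$. So (iii) fails with probability $O(1/M)$, and (iv) fails with probability at most $1/M$. Markov's inequality now shows that a fraction $1-\eta-o(1)$ of the pairs $(w,\chi)$ are \emph{good}, meaning that $x_c$ is light with conditional probability at least $\eta/4$.

A light query $x$ defines a partial function on at most $q$ points. For each active image $\gamma$, it sends $\psi(\gamma)$ to the number of the probe that produced $\gamma$. Fix an index $s(x)$ such that $g_{s(x)}$ avoids this partial function, and let
\[
Z_s=\big|\{c\in[N]:x_c\text{ is light and }s(x_c)=s+c\text{ in }\mathbb Z_G\}\big|.
\]
No source in $\I$ covers any of these $Z_s$ coordinates in the block with shift $s$. Every state of that block therefore has error at least $1-2^{-Z_s}$. Condition on a good pair and write $z_s=\E Z_s$. As $c$ ranges over $[N]$, the index $s+c$ takes each value between $\lfloor N/G\rfloor$ and $\lceil N/G\rceil$ times. Together with pairwise independence, this gives
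\begin{equation}\label{eq:Z}
\frac\eta4\Big\lfloor\frac NG\Big\rfloor\le z_s\le\Big\lceil\frac NG\Big\rceil,\qquad\sum_sz_s\ge\frac{\eta N}4,\qquad\operatorname{Var}Z_s\le z_s.
\end{equation}

In Case 1, \eqref{eq:G} gives $N/G\to\infty$. By \eqref{eq:Z}, we have $Z_s\ge z_s/2\to\infty$ with probability $1-o(1)$. Thus $\bar e(\I)\ge\kappa(1-\eta-o(1))>\alpha R$.

In Case 2, put $\zeta=\min\{1,N/G\}$. The second moment inequality gives $\Pr[Z_s>0]\ge z_s/(1+z_s)$. By \eqref{eq:Z}, the expected fraction of shifts with $Z_s>0$ is at least $\eta\zeta/12$. For every seed this fraction is at most $\zeta$, because $\sum_sZ_s\le N$. The discarded seeds therefore account for only $o(\zeta)$, and $\bar e(\I)=\Omega(\zeta)$. Here $R=o(1)$, and \eqref{eq:G} gives
\[
\frac NG\ge\frac RC\Big(\frac{\ln m}R\Big)^{\eta/(1+\eta)}.
\]
Hence $\zeta/R\to\infty$, and again $\bar e(\I)>\alpha R$.

On a satisfiable instance, an algorithm as in the statement would return at most $(1-\epsilon)T(1+o(1))|V|\le t|V|$ sources with error at most $\alpha R$. In the other case no such set exists. Checking the output would thus decide the problem in Lemma~\ref{lem:LC}.
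\end{proof}

\section{Approximate Submodularity and Greedy Algorithms for Average BLDS}
The reduction in average error is not submodular. If the state is a pair of fair bits and each source reveals one of them, the first source reduces $\bar e$ by $1/4$ and the second by $1/2$. We work instead with the logarithmic loss
\[
g_\theta(\I)\triangleq\ln\frac{\mu(F_\theta(\I))}{\mu(\theta)}=\ln\frac1{1-e_\theta(\I)}\ \ge\ e_\theta(\I).
\]
Its average over all states is a conditional entropy, whose reduction is submodular. However, that average may be dominated by states that $\I^*$ gives up. The following inequality lets us restrict attention to any set of states.

\begin{lemma}\label{lem:kraft}
For a nonempty set $C\subseteq\Theta$ and $\theta\in C$, define
\[
\rho_i(\theta)=\frac{\mu(C\cap F_\theta(i))}{\mu(C)},\qquad X_\theta=\frac{\mu(C)}{\mu(C\cap F_\theta(\I^*))}\prod_{i\in\I^*}\rho_i(\theta).
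\]
Then $\sum_{\theta\in C}\mu(\theta)X_\theta\le\mu(C)$.
\end{lemma}
\begin{proof}
Choose one representative $\theta\in C$ from each class of $\I^*$ that meets $C$. The left side is $\mu(C)$ times the sum of $\prod_i\rho_i(\theta)$ over these representatives. For each $i\in\I^*$, independently draw a class of source $i$ according to $\mu$ conditioned on $C$. The products are the probabilities of distinct outcomes of this experiment, so they sum to at most $1$.
\end{proof}

Fix $0<\epsilon\le1/(2\beta)$. Let $J=\lceil1/(\epsilon R)\rceil$ and $\mathcal R=\{0,1/J,\dots,1\}$. The unknown errors of $\I^*$ are described by the vector $a^*$, where $a^*_{\theta,r}=1$ if $e_\theta(\I^*)\le r$ and $a^*_{\theta,r}=0$ otherwise. At most $Je+1$ points of $\mathcal R$ lie below a number $e$. Hence $a^*$ satisfies
\begin{equation}\label{eq:LP}
a\in[0,1]^{\Theta\times\mathcal R},\qquad a_{\theta,1}=1\ \ \forall\theta,\qquad\frac1J\sum_{\theta}\mu(\theta)\sum_{r\in\mathcal R}(1-a_{\theta,r})\le(1+\epsilon)R.
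\end{equation}
Given a vector $a$ that satisfies \eqref{eq:LP}, our algorithm will either build a good selection or separate $a$ from $a^*$.

\begin{definition}
A \emph{potential} consists of a set $A\subseteq\Theta$ and, for each $\theta\in A$, a tolerance $t_\theta\in\mathcal R$ and a nonnegative set function $f_\theta$. We write
\[
\Phi(\I)=\sum_{\theta\in A}\mu(\theta)f_\theta(\I),\qquad\Phi^a(\I)=\sum_{\theta\in A}a_{\theta,t_\theta}\,\mu(\theta)f_\theta(\I).
\]
It has \emph{rate} $\lambda\in(0,1]$ at $a$ if $a_{\theta,t_\theta}\ge\lambda$ for all $\theta\in A$. It has \emph{defect} at most $\sigma$ above $\I_0$ if
\[
\sum_{i\in\I^*}\Delta_i\Phi(\I)\ge\Phi^{a^*}(\I)-\sigma\qquad\text{for all }\I\supseteq\I_0.
\]
\end{definition}

We use three kinds of potentials. For a class $C$, let $C^-$ be $C$ without its most probable state, with ties broken by a fixed order. We call the removed state the \emph{leader} of $C$. Since $\sum_{\theta\in C}\mu(\theta)^2/\mu(C)\le\max_{\theta\in C}\mu(\theta)$, summing over the classes of $\I$ gives
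\begin{equation}\label{eq:leaders}
\sum_C\mu(C^-)\le\bar e(\I).
\end{equation}
Given $t_\theta<1$, put $q_\theta=\mu(\theta)/(1-t_\theta)$. Then $a^*_{\theta,t_\theta}=1$ exactly when $\mu(F_\theta(\I^*))\le q_\theta$. For a parameter $N\ge1$, define
\[
g'_\theta(\I)=\begin{cases}0&\text{if $\theta$ is a leader},\\[2pt] \ln^+\dfrac{\mu(F_\theta(\I)^-)}{Nq_\theta}&\text{otherwise},\end{cases}
\qquad
g''_\theta(\I)=\Big(\sum_{\theta'\in F_\theta(\I)}\frac{\min\{\mu(\theta'),2q_\theta\}}{q_\theta}-1\Big)^+.
\]

\begin{lemma}\label{lem:defect}
Suppose $t_\theta\le1-\epsilon$ for all $\theta\in A$. The defect above $\I_0$ is at most

\noindent(a) $R/\epsilon+\mu(A)\ln(1/\mu(A))$ if $f_\theta=g_\theta$;

\noindent(b) $\bar e(\I_0)/N$ if $f_\theta=g'_\theta$;

\noindent(c) $0$ if $f_\theta=g''_\theta$.

\noindent Moreover, $e_\theta(\I)\le t_\theta+g''_\theta(\I)$ for all $\I$.
\end{lemma}
\begin{proof}
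Fix $\I\supseteq\I_0$, and call $\theta\in A$ \emph{served} if $a^*_{\theta,t_\theta}=1$.

(a) Apply Lemma~\ref{lem:kraft} to each class of $\I$, so that $\sum_\theta\mu(\theta)X_\theta\le1$. Since $\Delta_ig_\theta(\I)=\ln(1/\rho_i(\theta))$,
\[
\sum_{i\in\I^*}\Delta_ig_\theta(\I)=g_\theta(\I)-g_\theta(\I\cup\I^*)-\ln X_\theta.
\]
We always have $g_\theta(\I)-g_\theta(\I\cup\I^*)\ge0$. For a served state, $e_\theta(\I^*)\le1-\epsilon$, and so $g_\theta(\I\cup\I^*)\le g_\theta(\I^*)\le e_\theta(\I^*)/\epsilon$. Jensen's inequality gives $\sum_{\theta\in A}\mu(\theta)\ln X_\theta\le\mu(A)\ln(1/\mu(A))$. Summing over $A$ with weights $\mu$ proves (a).

(b) Apply Lemma~\ref{lem:kraft} to each nonempty $C^-$, where $C$ is a class of $\I$. A leader remains a leader when sources are added, so it contributes nothing. For $\theta\in C^-$, we have $F_\theta(\I\cup\{i\})^-\subseteq C^-\cap F_\theta(i)$. Hence $\Delta_ig'_\theta(\I)\ge\min\{g'_\theta(\I),\ln(1/\rho_i(\theta))\}\ge0$. If $\theta$ is served, then $\mu(C^-\cap F_\theta(\I^*))\le q_\theta$, and therefore
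\[
g'_\theta(\I)-\sum_{i\in\I^*}\Delta_ig'_\theta(\I)\le\ln^+\frac{\mu(C^-)\prod_i\rho_i(\theta)}{Nq_\theta}\le\ln^+\frac{X_\theta}N\le\frac{X_\theta}N.
\]
By Lemma~\ref{lem:kraft} and \eqref{eq:leaders}, the weighted sum of the right sides is at most $\bar e(\I)/N\le\bar e(\I_0)/N$.

(c) Write $g''_\theta=(Y-1)^+$, where $Y$ is the sum in its definition. Then $\Delta_ig''_\theta=\min\{g''_\theta,\Delta_iY\}\ge0$. Every state that $\I^*$ removes from $F_\theta(\I)$ is removed by one of its sources, so $\sum_{i\in\I^*}\Delta_iY(\I)\ge Y(\I)-Y(\I\cup\I^*)$. For a served state, $Y(\I\cup\I^*)\le1$, and thus $\sum_{i\in\I^*}\Delta_ig''_\theta(\I)\ge g''_\theta(\I)$.

The last claim is trivial if $g''_\theta(\I)\ge1$. Otherwise no term of $Y$ is truncated, and $\mu(F_\theta(\I))\le(1+g''_\theta(\I))q_\theta$. This gives $e_\theta(\I)\le1-(1-t_\theta)/(1+g''_\theta(\I))\le t_\theta+g''_\theta(\I)$.
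\end{proof}

\subsection{Greedy Algorithm with Rising Prices}
Algorithm~\ref{alg:price} puts a price on each potential and buys any source whose priced gain exceeds its cost, measured in units of a budget $B$. Each price rises at the rate of its own potential. Two potentials can then be reduced together for the larger of their two costs, rather than the sum. This is the origin of the maximum in \eqref{eq:T}.

\begin{algorithm}[h]
\caption{Greedy Algorithm with Rising Prices}\label{alg:price}
\textbf{Input:} $a$, $B>0$, $\sigma>0$, $\I_0$, one or two potentials $\Phi_j$ with rates $\lambda_j$ at $a$\\
\textbf{Output:} a set $\I\supseteq\I_0$, or a linear inequality that $a$ violates
\begin{algorithmic}[1]
\State $\I\gets\I_0$, and $c_j\gets1/\max\{\Phi_j(\I_0),\sigma/\epsilon\}$ for each $j$
\Loop
\While{some $i$ has $\sum_jc_j\Delta_i\Phi_j(\I)>h_i/B$}
\State $\I\gets\I\cup\{i\}$
\EndWhile
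\If{$a$ violates $\sum_jc_j\Phi_j^a(\I)\le1+2\epsilon$} \Return this inequality\EndIf
\If{$c_j=\epsilon/\sigma$ for each $j$} \Return $\I$\EndIf
\State $c_j\gets\min\{(1+\epsilon\lambda_j)c_j,\ \epsilon/\sigma\}$ for each $j$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:price}
(a) If $B\ge h(\I^*)$ and each potential has defect at most $\sigma$ above $\I_0$, then $a^*$ satisfies any inequality returned by Algorithm~\ref{alg:price}.

\noindent(b) If the algorithm returns $\I$, then $\Phi_j(\I)\le2\sigma/(\epsilon\lambda_j)$ for each $j$, and
\[
\frac{h(\I\setminus\I_0)}B\le3+(1+4\epsilon)\max_j\frac1{\lambda_j}\ln^+\frac{\epsilon\Phi_j(\I_0)}\sigma.
\]
\end{lemma}
\begin{proof}
(a) When the while loop ends, no source in $\I^*$ has priced gain above $h_i/B$. Hence
\[
\sum_jc_j\Phi_j^{a^*}(\I)\le h(\I^*)/B+\sigma\sum_jc_j\le1+2\epsilon.
\]

(b) Whenever $a$ passes the test, $\sum_j\lambda_jc_j\Phi_j(\I)\le1+2\epsilon$. At the final prices, this gives the first claim. For the second, consider the nonnegative quantity $\sum_jc_j\Phi_j(\I)$, which starts at no more than $2$. Buying source $i$ lowers it by more than $h_i/B$. Each price update raises it by at most $\epsilon(1+2\epsilon)$. Since $\ln(1+\epsilon\lambda_j)\ge\epsilon\lambda_j/(1+\epsilon)$, the number of updates is at most
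\[
1+\max_j\frac{1+\epsilon}{\epsilon\lambda_j}\ln^+\frac{\epsilon\Phi_j(\I_0)}\sigma.
\]
The bound follows, because $\epsilon\le1/2$.
\end{proof}

\subsection{Three-Stage Algorithm}
For $a$ satisfying \eqref{eq:LP} and $\lambda\in(0,1)$, define the quantile $r_\theta(\lambda)=\min\{r\in\mathcal R:a_{\theta,r}\ge\lambda\}$. At each of the $Jr_\theta(\lambda)$ grid points below it, $1-a_{\theta,r}>1-\lambda$. Thus \eqref{eq:LP} implies
\begin{equation}\label{eq:quantile}
\sum_\theta\mu(\theta)r_\theta(\lambda)\le\frac{(1+\epsilon)R}{1-\lambda}.
\end{equation}
We aim for error $r_\theta\triangleq r_\theta(1/\beta)$ at state $\theta$. Since $1-1/\beta=1/\alpha$, these targets average to at most $(1+\epsilon)\alpha R$. Define
\[
A_0=\{\theta:r_\theta(1-\epsilon)\le1/2\},\qquad A=\{\theta:r_\theta\le1-\epsilon\},\qquad A_1=A\setminus A_0.
\]
By \eqref{eq:quantile},
\begin{equation}\label{eq:mass}
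\mu(A_1)\le1-\mu(A_0)\le4R/\epsilon.
\end{equation}
The states in $A_0$ may carry a large loss, but they have rate close to $1$. The states in $A_1$ only have rate $1/\beta$, but their mass is $O(R)$. Let $K=1+\lceil\log_2(1/R)\rceil$.

\begin{algorithm}[h]
\caption{Three-Stage Algorithm for Average BLDS}\label{alg:main}
\textbf{Input:} $a$ satisfying \eqref{eq:LP}, and $B>0$\\
\textbf{Output:} $\I_3$, or the first inequality returned by a call to Algorithm~\ref{alg:price}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:price} from $\emptyset$ with $\sigma=10RK/\epsilon$ and two potentials, both with $f_\theta=g_\theta$. The potential $\Phi_0$ uses $A_0$, tolerances $r_\theta(1-\epsilon)$ and rate $1-\epsilon$. The potential $\Phi_1$ uses $A_1$, tolerances $r_\theta$ and rate $1/\beta$. Call the result $\I_1$.
\State Set $N=\max\{1,2\bar e(\I_1)/(\epsilon^3R)\}$. Run Algorithm~\ref{alg:price} from $\I_1$ with $\sigma=\epsilon^3R$ and the potential given by $A$, $g'_\theta$, tolerances $r_\theta$ and rate $1/\beta$. Call the result $\I_2$.
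\State Set $A'=\{\theta\in A:g'_\theta(\I_2)\le1\}$. Run Algorithm~\ref{alg:price} from $\I_2$ with $\sigma=\epsilon^3R$ and the potential given by $A'$, $g''_\theta$, tolerances $r_\theta$ and rate $1/\beta$. Call the result $\I_3$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix $\alpha>1$ and $\epsilon_0>0$. There is a deterministic polynomial-time algorithm that, for every instance of Problem~\ref{prob:avg} with $1/m\le R<1$, returns a set $\I$ with
\[
\bar e(\I)\le\alpha R\quad\text{and}\quad h(\I)\le\big((1+\epsilon_0)T+O(1)\big)h(\I^*).
\]
\end{theorem}
\begin{proof}
We first check the defects in Algorithm~\ref{alg:main}. For $x\in[0,1]$, we have $x\ln(1/x)\le1-x$ and $x\ln(1/x)\le x\ln(1/R)+R$. Apply the first bound to $\mu(A_0)$ and the second to $\mu(A_1)$. With \eqref{eq:mass}, they give
\begin{equation}\label{eq:stage1}
R/\epsilon+\mu(A_j)\ln(1/\mu(A_j))\le5RK/\epsilon\qquad(j=0,1).
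\end{equation}
By Lemma~\ref{lem:defect}, every potential in every stage has defect at most half of the value of $\sigma$ used there.\footnote{The other half absorbs numerical error. Replace $g_\theta$ and $g'_\theta$ by fixed rational upper approximations with error at most $\sigma/(2n+2)$. This adds at most $\sigma/2$ to each defect and at most $\sigma/4$ to each potential. The estimates below remain valid, and all numbers have polynomial length.} So if $B\ge h(\I^*)$, any inequality that is returned separates $a$ from $a^*$.

Next, suppose that all three stages finish. We bound their costs with Lemma~\ref{lem:price}(b).

\emph{Stage 1.} We have $\Phi_0(\emptyset)\le\sum_\theta\mu(\theta)\ln(1/\mu(\theta))\le\ln m$. Similarly, $\Phi_1(\emptyset)\le\mu(A_1)\ln(m/\mu(A_1))$, which is at most $(\sigma/2)(1+\ln m)$ by \eqref{eq:mass} and \eqref{eq:stage1}. Hence $\epsilon\Phi_0(\emptyset)/\sigma\le(\ln m)/R$ and $\epsilon\Phi_1(\emptyset)/\sigma\le\ln m$. It follows that
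\[
h(\I_1)\le\Big(3+\frac{1+4\epsilon}{1-\epsilon}\,T\Big)B.
\]
Both potentials end at $O(RK)$. Using $A\subseteq A_0\cup A_1$, the inequality $e_\theta\le g_\theta$ and \eqref{eq:mass}, we obtain
\begin{equation}\label{eq:after1}
\sum_{\theta\in A}\mu(\theta)g_\theta(\I_1)=O(RK),\qquad\bar e(\I_1)=O(RK),\qquad N=O(K).
\end{equation}

\emph{Stage 2.} Since $g'_\theta\le g_\theta$, the potential starts at $O(RK)$. The stage therefore costs $O(1+\ln K)B$. The potential ends at no more than $2\beta\epsilon^2R\le\epsilon R$, so $\mu(A\setminus A')\le\epsilon R$.

\emph{Stage 3.} Let $\theta\in A'$, and let $C$ be its class under $\I_2$. If $\theta$ is the leader, then $\mu(\theta)g''_\theta(\I_2)\le\mu(C^-)$, because $q_\theta\ge\mu(\theta)$. Otherwise $g'_\theta(\I_2)\le1$ gives $\mu(C^-)\le3Nq_\theta$. The leader contributes at most $2$ to the sum defining $g''_\theta$, so $g''_\theta(\I_2)\le4N$. By \eqref{eq:leaders} and \eqref{eq:after1}, the potential starts at no more than $(4N+1)\bar e(\I_2)=O(RK^2)$. This stage also costs $O(1+\ln K)B$, and its potential ends at no more than $\epsilon R$.

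The last two stages together cost $O(1+\ln K)B\le(\epsilon\ln(1/R)+O(1))B$. Since $\ln(1/R)\le T$,
\begin{equation}\label{eq:cost}
h(\I_3)\le\Big(\Big(\frac{1+4\epsilon}{1-\epsilon}+\epsilon\Big)T+O(1)\Big)B.
\end{equation}

We now bound the error. A state outside $A$ has $e_\theta\le1\le r_\theta/(1-\epsilon)$. The states in $A\setminus A'$ have mass at most $\epsilon R$. A state in $A'$ has $e_\theta\le r_\theta+g''_\theta$ by Lemma~\ref{lem:defect}. With \eqref{eq:quantile}, this yields
\begin{equation}\label{eq:error}
\bar e(\I_3)\le\Big(\frac{1+\epsilon}{1-\epsilon}\,\alpha+2\epsilon\Big)R.
\end{equation}

It remains to find $a$ and $B$ for which all stages finish. For a given $B$, consider the polytope defined by \eqref{eq:LP} and by all inequalities that Algorithm~\ref{alg:main} can return. Its dimension is polynomial, since $R\ge1/m$. The coefficients of these inequalities depend on $a$ only through its quantiles in $\mathcal R$, so they have polynomially bounded length. Run the ellipsoid method on this polytope. At each query point, return a violated constraint of \eqref{eq:LP} if there is one, and otherwise call Algorithm~\ref{alg:main}. Stop as soon as a selection is produced.

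If every query is answered with a violated inequality, the method certifies in polynomial time that the polytope is empty \cite[Chapter~6]{GLS}. When $B\ge h(\I^*)$, the polytope contains $a^*$, so a selection must be produced. Try $B=(1+\epsilon)^j\min_ih_i$ for $j=0,1,\dots$, after first checking whether $\emptyset$ is feasible. The first success has $B\le(1+\epsilon)h(\I^*)$, and \eqref{eq:cost} and \eqref{eq:error} hold for every successful run.

Finally, run this procedure with some $\alpha'\in(1,\alpha)$ in place of $\alpha$, chosen so that $\alpha'/(\alpha'-1)\le(1+\epsilon_0/2)\beta$. For small enough $\epsilon$, the bounds \eqref{eq:cost} and \eqref{eq:error} give the theorem.
\end{proof}

\subsection{Interpretation of Performance Bounds}\label{sec:interpret}
Theorems~\ref{thm:hard} and~\ref{thm:alg} show a transition at $R=(\ln m)^{-1/(\alpha-1)}$. Above this value, the threshold is $\beta\ln\ln m$ and does not depend on $R$. Error and cost are then exchanged along the curve $1/\alpha+1/\beta=1$. For example, accepting twice the error gives the threshold $2\ln\ln m$, while accepting ten percent more error gives $11\ln\ln m$.

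Below the transition, the threshold is $\ln\ln m+\ln(1/R)$ and does not depend on $\alpha$. At $R=m^{-\gamma}$ it is $(\gamma+o(1))\ln m$, and at $\gamma=1$ it meets the threshold of the test set problem. Since the lower bound uses a uniform prior, no prior is harder than the uniform one, to leading order.

The following example shows that the usual greedy rules do not attain these bounds. Take a uniform prior on the $m=2^{d+1}$ states $(b,x)\in\{0,1\}\times\{0,1\}^d$. One source of negligible cost reveals $b$ and, when $b=1$, also $x_1,\dots,x_{d-1}$. A second source of cost $2$ reveals $x_d$ when $b=1$. For each $j\in[d]$, a source of cost $1$ reveals $x_j$ when $b=0$. Let $R=1/2$ and $\alpha=6/5$.

The first two sources are feasible, so the optimal cost is at most $3$. Now consider the entropy greedy rule, or the greedy rule of \cite{YMS} with all error bounds set to zero, which counts separated pairs. Stop it as soon as $\bar e\le\alpha R$. After the first source, both rules prefer every unit-cost source to the source of cost $2$. With $j$ unit-cost sources, the average error is $3/4-2^{j-d-1}$. Both rules therefore pay at least $d-1=\Omega(\ln m)$, all of it on states that the first two sources give up.

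\section{Conclusion}
We determined how well data sources can be selected when the steady-state error is averaged under the prior. For every fixed slack $\alpha>1$, the threshold is the larger of $\frac{\alpha}{\alpha-1}\ln\ln m$ and $\ln((\ln m)/R)$, and both leading constants are optimal unless $\mathrm P=\mathrm{NP}$. The results are asymptotic: the additive constant depends on $\alpha$ and $\epsilon_0$, and the algorithm relies on the ellipsoid method. We leave open the threshold when $\alpha$ tends to $1$ with $m$, and whether the same guarantee can be reached in nearly linear time.

\begin{thebibliography}{99}
\bibitem{BV} A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. In \emph{SODA}, 2014.
\bibitem{BFS} C.~Bazgan, F.~Foucaud, and F.~Sikora. Parameterized and approximation complexity of Partial VC Dimension. arXiv:1609.05110, 2016.
\bibitem{BDK} P.~Berman, B.~DasGupta, and M.-Y.~Kao. Tight approximability results for test set problems in bioinformatics. \emph{J. Comput. Syst. Sci.}, 71(2):145--162, 2005.
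\bibitem{CFLP} R.~Carr, L.~Fleischer, V.~Leung, and C.~Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.
\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014. arXiv:1305.1979.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4):634--652, 1998.
\bibitem{FK} U.~Feige and J.~Kilian. Two-prover protocols: low error at affordable rates. \emph{SIAM J. Comput.}, 30(1):324--346, 2000.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HLTV} R.~Hildebrant, Q.-T.~Le, D.-H.~Ta, and H.~T.~Vu. Towards better bounds for finding quasi-identifiers. arXiv:2211.13882, 2022.
\bibitem{LV} J.-H.~Lin and J.~S.~Vitter. $\epsilon$-approximations with minimum packing constraint violation. In \emph{STOC}, 1992.
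\bibitem{Man} P.~Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In \emph{STOC}, 2017.
\bibitem{Mosh} D.~Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. \emph{Theory of Computing}, 11:221--235, 2015.
\bibitem{MX} R.~Motwani and Y.~Xu. Efficient algorithms for masking and finding quasi-identifiers. 2008.
\bibitem{NSS} M.~Naor, L.~Schulman, and A.~Srinivasan. Splitters and near-optimal derandomization. In \emph{FOCS}, 1995.
\bibitem{PR} C.~Palamidessi and M.~Romanelli. Feature selection in machine learning: R\'enyi min-entropy vs Shannon entropy. arXiv:2001.09654, 2020.
\bibitem{Wolsey} L.~A.~Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica}, 2(4):385--393, 1982.
\bibitem{YMS} L.~Ye, A.~Mitra, and S.~Sundaram. Near-optimal data source selection for Bayesian learning. arXiv:2011.10712, 2020.
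\bibitem{Young} N.~E.~Young. Randomized rounding without solving the linear program. In \emph{SODA}, 1995.
\end{thebibliography}

\section{Appendix}
\subsection{Hardness Without Slack}
Manurangsi \cite{Man} proved the following under the Exponential Time Hypothesis. For some constant $c$, no polynomial-time algorithm, given $k$ and a graph on $n$ vertices, distinguishes a graph with a $k$-clique from one in which every $k$ vertices span at most $\binom k2/g$ edges, where $g=n^{1/(\log\log n)^c}$. We transfer this to Problem~\ref{prob:avg} by counting classes; a related connection appears in \cite{BFS}.

We may assume that the graph has at least $\binom k2\ge1$ edges. Take as states the empty set, the single vertices and the edges, with a uniform prior. Each vertex gives a unit-cost source that tests whether the state contains that vertex. A selection $\I$ then has $1+|\I|+|E(\I)|$ classes, where $E(\I)$ is the set of edges it spans. Choose $R$ so that feasibility means $|\I|+|E(\I)|\ge k+\binom k2$.

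A $k$-clique is feasible at cost $k$. In the other case, a feasible $\I$ has $|\I|\ge k$, and averaging over its $k$-subsets gives $|E(\I)|\le|\I|^2/(2g)$. Hence $|\I|\ge\min\{k^2/4,\,k\sqrt{g/2}\}$. The graph has an edge, so $g\le\binom k2$, and thus $|\I|\ge k\sqrt g/4$. Since $n\le m\le n^2$, no polynomial-time algorithm meets the bound $R$ exactly with a ratio polylogarithmic in $m$.

\end{document}
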